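# Metric subregularity of arbitrary order and the topological dimension of the solution set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inclusions $0\in f(x)+G(x)$ in $\mathbb R^n$, where $G$ has closed graph, $f$ has local models of order $\mu>1$, and $f+G$ is metrically subregular of order $q$. Gaydu, Geoffroy and Jean-Alexis obtained a superlinearly convergent sequence when $\mu q>1$, using projections onto the solution set $S$. We give a deterministic method that needs no such projection and converges locally for every $q\in(0,1]$. It evaluates one model and approximately solves one global, generally nonconvex, subproblem per step. If $\mu q<1$ and $S$ has covering dimension at least $s\le n-1$, uniformly at small scales, the distance to $S$ after $k$ steps is $O\big(k^{-\mu q/((n-s)(1-\mu q))}\big)$. The method need not know $q$ or $s$. This rate is optimal among deterministic and randomized methods that query Taylor models. For deterministic methods, covering dimension cannot be replaced by Hausdorff dimension.

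**MSC:** 49J53, 65K15, 65Y20, 54F45

**Keywords:** Metric subregularity of order $q$ • Variational inclusions • Nonisolated solutions • Covering dimension • Successive approximations

## 1. Introduction

The topological notion of dimension rests on a classical property of cubes (see [8, Chapter IV]), which we use in the following form.

**Lebesgue covering theorem.** *If $[0,1]^s$ is covered by relatively open sets, none of which meets two opposite faces, then some point belongs to at least $s+1$ of these sets.*

We show that this property governs the speed at which one can solve a degenerate inclusion

$$0\in f(x)+G(x). \tag{1}$$

Write $S$ for the solution set of (1) and $\rho(x)=d(0,f(x)+G(x))$ for the residual. Degeneracy is measured as follows.

**Definition 1.1.** Let $q\in(0,1]$. The mapping $f+G$ is *$[q]$-metrically subregular at $\bar x\in S$ for $0$* if there is $\kappa>0$ such that $d(x,S)\le\kappa\rho(x)^q$ for all $x$ near $\bar x$.

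Gaydu, Geoffroy and Jean-Alexis [6, Theorem 3.3] combined this property with a model $a(z,\cdot)$ of $f$ whose error at $x$ is at most $M\|x-z\|^\mu$. Assuming $\mu q>1$ and $2\kappa\,2^{q(\mu+1)}M^q<1$, they proved that there exists a sequence of successive approximations converging with order $\mu q$. Their rule for selecting an iterate involves a projection onto $S$. Fischer [5] had earlier given an iterative framework for $q=1$.

The threshold $\mu q>1$ persists in later work. For linear models with $\mu=2$, Mordukhovich, Yuan, Zeng and Zhang [11] obtain superlinear convergence for convex composite problems when $q>1/2$. Lee and Wright [9] treat maximal monotone $G$ and positive semidefinite Jacobian approximations. For $\mu=2$ they prove that $d(x_k,S)$ converges R-superlinearly when $q>1/2$, and Q-superlinearly when $q>(\sqrt{33}-1)/8$. The higher-order bundle method of Gebken and Ulbrich [7] concerns isolated minimizers and needs a model order at least equal to the growth order. For equations, Ahookhosh, Aragón Artacho, Fleming and Vuong [1] obtain convergence below the threshold under an additional Łojasiewicz gradient inequality.

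For $\mu q<1$, the closest results come from global optimization; see Munos [12] and Bouttier, Cesari, Ducoffe and Gerchinovitz [2]. Their bounds count the cells needed to cover all nearly optimal points. In our notation, reaching residual $r$ near an isolated solution takes about $r^{-n(1/\mu-q)}$ cells, so that exponent is a familiar one. Near an $s$-dimensional manifold of solutions, the same count grows to $r^{-sq-n(1/\mu-q)}$.

Our main result, Theorem 3.3, shows that nonisolated solutions make the problem easier. If $\mu q<1$ and $S$ is *$s$-thick* (Definition 2.1), a deterministic method started near $\bar x$ needs only

$$O\big(r^{-(n-s)(1/\mu-q)}\big)$$

model evaluations. Convex sets and $C^1$ manifolds of dimension $s\le n-1$ are $s$-thick, and so are their finite unions. The method needs $\mu$, but not $q$, $\kappa$, $M$ or $s$. When $\mu q>1$, every sequence it generates converges with the order $\mu q$ of [6], without the projection or the smallness condition. When $\mu q=1$, the distance to $S$ decreases R-linearly.

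We count model evaluations only. Our subproblems are global and generally nonconvex, and hence much harder than those of [1, 9, 11]. The constants depend on $n$.

Several ingredients are borrowed. Serious and null steps come from bundle methods, and the variable error constant in the subproblem comes from the LP-Newton method [4]. The separation of unsuccessful trial points is the standard argument for the Piyavskii–Shubert algorithm [2]. Covers of the complement of a grid skeleton are classical in dimension theory [8], and searching along cell boundaries is known to save one dimension for Brouwer fixed points [3]. The lower bounds use hidden bumps, as in [13]. To our knowledge, the link between covering dimension and convergence rate is new.

Section 2 develops the geometry. Section 3 presents the method and its convergence. Section 4 proves, for $\mu q<1$, that the rate is optimal and that a large Hausdorff dimension does not give deterministic methods the same gain.

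### Notation

The space $\mathbb R^n$ carries the maximum norm; changing the norm affects only constants. The closed unit ball is $B$, and $B_r(x)$ is the closed ball with center $x$ and radius $r$. We set $\inf\emptyset=+\infty$. Throughout, $s\in\{0,\dots,n-1\}$ and $c=n-s$.

## 2. Thick sets and grid skeletons

The following is a scale-invariant form of the statement that $S$ has covering dimension at least $s$. In other terms, it is a linear lower bound on the Urysohn widths of small balls in $S$.

**Definition 2.1 (Thickness).** A closed set $S\subset\mathbb R^n$ is *$s$-thick at $\bar x\in S$* if there are $\eta\in(0,1]$ and $t_0>0$ with the following property. For all $y\in S\cap B_{t_0}(\bar x)$ and $t\in(0,t_0]$, every cover of $S\cap B_t(y)$ by relatively open sets of diameter at most $\eta t$ has $s+1$ members with a common point.

Every closed set is $0$-thick at each of its points.

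**Proposition 2.2 (Examples).**

(i) *A closed convex set of dimension at least $s$ is $s$-thick at each of its points.*

(ii) *Thickness at $\bar x$ is a local property, preserved by finite unions and by local bi-Lipschitz changes of variables. In particular, $C^1$ submanifolds of dimension at least $s$, possibly with boundary or corners, are $s$-thick.*

(iii) *Let $n\ge2$. If all points of $S$ near $\bar x$ lie in one path component of $S$ that is not a singleton, then $S$ is $1$-thick at $\bar x$.*

*Proof.* (i) Let $s\ge 1$, and let $\psi:[0,1]^s\to S$ be affine and injective. Let $\delta>0$ be the least distance between the images of opposite faces, and put $D=1+\max\|\psi-\bar x\|$. For $y\in S\cap B_1(\bar x)$ and $t\le1$, the map $y+(t/D)(\psi-y)$ takes values in $S\cap B_t(y)$. It keeps opposite faces at distance at least $t\delta/D$. Pull a cover back by this map and apply the Lebesgue theorem, with $\eta<\min\{1,\delta/D\}$.

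(ii) A cover of a set restricts to a cover of any subset. A bi-Lipschitz map changes radii and diameters by bounded factors.

(iii) For $y\in S$ near $\bar x$ and $t$ below a fixed positive number, some path in $S$ starting at $y$ leaves $B_t(y)$. Its initial arc is a connected subset of $S\cap B_t(y)$ of diameter at least $t$. Such a set cannot be covered by disjoint relatively open sets of diameter at most $t/2$. □

Let $\Gamma_s$ be the set of points of $\mathbb R^n$ having at least $s$ integer coordinates. This is the $c$-dimensional skeleton of the unit grid. Put $|v|_0=\|v\|$ and, for $s\ge1$,

$$|v|_s=\inf\Big\{\delta\max\{1,\|v\|/\delta\}^{n+1}\ \Big|\ \delta\in2^{\mathbb Z},\ v\in\delta\Gamma_s\Big\}\in[0,+\infty].$$

Then $\|v\|\le|v|_\sigma\le|v|_s$ for $0\le\sigma\le s$. The next two propositions show that this gauge measures the distance to a thick set correctly up to a constant, although its balls are only $c$-dimensional.

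**Proposition 2.3.** *Let $S$ be $s$-thick at $\bar x$, and put $\lambda=2(4/\eta)^n$. For every $x\in B_{t_0/2}(\bar x)\setminus S$ there is $y\in S$ with $|y-x|_s\le\lambda\,d(x,S)$.*

*Proof.* The case $s=0$ is clear, so let $s\ge1$. We first cover $\mathbb R^n\setminus\Gamma_s$ by open sets of diameter at most $1$, with no point in more than $s$ of them.

For $u\in\mathbb R^n$ let $t_i(u)=d(u_i,\mathbb Z)$. Arrange these numbers as $t_{(1)}\le\dots\le t_{(n)}$, and set $t_{(0)}=0$. If $u\notin\Gamma_s$, then $t_{(s)}(u)>0$. Hence $u$ lies in one of the open sets

$$V_j=\{u\mid t_{(j)}(u)<t_{(j+1)}(u)\},\qquad j=0,\dots,s-1.$$

On $V_j$, the set $I$ of the $j$ indices with smallest $t_i$ is locally constant. For $i\in I$ we have $u_i\notin\mathbb Z+\frac12$, and for $i\notin I$ we have $u_i\notin\mathbb Z$. On a connected component of $V_j$, each coordinate therefore stays in an interval of length $1$. The components of $V_0,\dots,V_{s-1}$ form the required cover.

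Now let $d=d(x,S)=\|x-y_0\|$ with $y_0\in S$. Then $y_0\in B_{t_0}(\bar x)$ and $d\le t_0$. Choose $\delta\in2^{\mathbb Z}$ with $\eta d/2<\delta\le\eta d$. If $S\cap B_d(y_0)$ missed $x+\delta\Gamma_s$, the translated and rescaled cover would contradict Definition 2.1. So there is $y\in S$ with $y-x\in\delta\Gamma_s$ and $\|y-x\|\le2d$. Consequently,

$$|y-x|_s\le\delta(2d/\delta)^{n+1}\le2(4/\eta)^n d. \qquad\square$$

**Proposition 2.4.** *There is $C_n$ such that, for $0<h\le R$, any subset of $\{v\mid |v|_s\le R\}$ whose points are at mutual distances greater than $h$ has at most $C_n(R/h)^c$ elements.*

*Proof.* A $j$-dimensional coordinate cube of radius $r\ge h$ contains at most $(3r/h)^j$ such points. This settles the case $s=0$.

Let $s\ge1$. If $|v|_s\le R$, there is a dyadic $\delta\le R$ with

$$v\in\delta\Gamma_s,\qquad\|v\|\le R_\delta:=\delta(R/\delta)^{1/(n+1)}.$$

Indeed, the infimum defining $|v|_s$ is attained for $v\ne0$, and any small $\delta$ serves for $v=0$.

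The points with $\delta\le h$ lie in $B_{R_h}(0)$. Their number is at most $3^n(R/h)^{n/(n+1)}\le3^n(R/h)^c$.

For $h<\delta\le R$, the set $\delta\Gamma_s\cap B_{R_\delta}(0)$ is a union of at most $2^n(3R_\delta/\delta)^s$ cubes of dimension $c$ and radius $R_\delta$. It contains at most

$$2^n\Big(\frac{3R_\delta}{\delta}\Big)^s\Big(\frac{3R_\delta}{h}\Big)^c=6^n\Big(\frac Rh\Big)^c\Big(\frac\delta R\Big)^{c-\frac n{n+1}}\le6^n\Big(\frac Rh\Big)^c\Big(\frac\delta R\Big)^{\frac1{n+1}}$$

of the points. Summing over dyadic $\delta\le R$ completes the proof. □

## 3. Successive approximations along grid skeletons

### Problem statement

Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, let $G:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed graph, and let $\bar x\in S$. We are given models $a:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$. For some ball $U=B_\varepsilon(\bar x)$ we assume:

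- **(H1)** $\|f(x)-a(z,x)\|\le M\|x-z\|^\mu$ for all $x,z\in U$, where $\mu>1$;
- **(H2)** $d(x,S)\le\kappa\rho(x)^q$ for all $x\in U$, where $q\in(0,1]$;
- **(H3)** $S$ is $s$-thick at $\bar x$.

We may take $M\ge1$. Hypotheses (H1) and (H2) are those of [6], and (H3) is void for $s=0$. Since $a(z,z)=f(z)$ on $U$, the model at $z$ determines $\rho(z)$.

### Iterative procedure for solving (1)

Fix $\bar s\in\{0,\dots,n-1\}$, the largest dimension to be tried. If nothing is known about $S$, take $\bar s=n-1$. Put

$$\omega(r)=\frac1{\ln^2(2+1/r)},\qquad\hat\omega(r)=\sum_{i\ge0}\omega(2^{-i}r).$$

Both functions are finite and increasing, and both tend to $0$ as $r\downarrow0$. Moreover $r^q/\omega(r)\to0$ for every $q>0$.

The procedure generates iterates $x_k$, trial points $z_k$ and indices $\sigma_k$, starting from $z_0=x_0$ and $\sigma_0=0$. Write $\rho_k=\rho(x_k)$. If $\rho_k=0$, the procedure stops and we continue the sequence as a constant. Otherwise step $k$ is as follows.

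1. Call $(z,\gamma)\in\mathbb R^n\times[1,\infty)$ *admissible* if
$$0\in a(z_j,z)+\gamma\|z-z_j\|^\mu B+G(z),\qquad j=0,\dots,k, \tag{2}$$
and if, in case $\sigma_k\ge1$, also $\|z-x_k\|\le\omega(\rho_k)$.

2. Let $\Phi_k$ be the infimum of $\gamma|z-x_k|_{\sigma_k}$ over admissible pairs. If $\Phi_k=+\infty$, put $z_{k+1}=x_k$. Otherwise choose any admissible $(z_{k+1},\gamma_{k+1})$ with
$$\gamma_{k+1}|z_{k+1}-x_k|_{\sigma_k}\le2\Phi_k.$$

3. If $\rho(z_{k+1})\le\rho_k/2$, the step is *serious*: put $x_{k+1}=z_{k+1}$ and $\sigma_{k+1}=0$. Otherwise it is *null*: put $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma_k+1$ modulo $\bar s+1$.

For $\gamma=M$, each inclusion in (2) is the approximate inclusion of [6]. Each step evaluates at most one new model, and $x_k$ is always one of $z_0,\dots,z_k$.

### Local behavior of the method

Assume (H1)–(H3) with $s\le\bar s$. With $\lambda$ and $t_0$ from Proposition 2.3, set

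$$\Lambda=2M\lambda,\qquad\varepsilon_1=\min\{t_0/2,\ \varepsilon/(1+\Lambda)\}.$$

Choose $\bar r\in(0,1)$ such that $\Lambda\kappa r^q\le\omega(r)\le\varepsilon/2$ for $0<r\le\bar r$. We call step $k$ *local* if $z_0,\dots,z_k\in U$, if $x_k\in B_{\varepsilon_1}(\bar x)\setminus S$, and if either $k=0$ or $\rho_k\le\bar r$.

**Lemma 3.1.** *A local step $k$ can be carried out, and $z_{k+1}\in U$. If $k\ge1$, then $\|z_{k+1}-x_k\|\le\omega(\rho_k)$. If $\sigma_k\le s$, then $\Phi_k<\infty$ and*

$$\gamma_{k+1}|z_{k+1}-x_k|_{\sigma_k}\le\Lambda\,d(x_k,S), \tag{3}$$

$$\rho(z_{k+1})\le2M\gamma_{k+1}\|z_{k+1}-z_j\|^\mu\quad(0\le j\le k), \tag{4}$$

$$\rho(z_{k+1})\le2M\big(\Lambda\,d(x_k,S)\big)^\mu. \tag{5}$$

*Proof.* Let $(z,\gamma)$ be admissible with $z\in U$. By (2) and (H1),

$$\rho(z)\le(\gamma+M)\|z-z_j\|^\mu\le2M\gamma\|z-z_j\|^\mu,\qquad j\le k. \tag{6}$$

Taking $z_j=x_k$ and using $\gamma\le\gamma^\mu$, we get

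$$\rho(z)\le2M\big(\gamma|z-x_k|_{\sigma_k}\big)^\mu. \tag{7}$$

If $\Phi_k$ were $0$, there would be points $z\to x_k$ with $\rho(z)\to0$. As $f+G$ has closed graph, this would give $x_k\in S$. Thus $\Phi_k>0$, and the choice in part 2 of the step is possible.

Suppose $\sigma_k\le s$. Proposition 2.3 gives $y\in S$ with $|y-x_k|_{\sigma_k}\le\lambda\,d(x_k,S)$. Then $\|y-\bar x\|\le(1+\lambda)\varepsilon_1\le\varepsilon$, so $(y,M)$ satisfies (2) by (H1). If $\sigma_k\ge1$, then $k\ge1$, and (H2) gives $\|y-x_k\|\le\lambda\kappa\rho_k^q\le\omega(\rho_k)$. Hence $(y,M)$ is admissible, which proves (3).

It follows that $\|z_{k+1}-\bar x\|\le(1+\Lambda)\varepsilon_1\le\varepsilon$. For $k\ge1$ it also follows that $\|z_{k+1}-x_k\|\le\Lambda\kappa\rho_k^q\le\omega(\rho_k)$. Now (4) and (5) follow from (6) and (7).

If $\sigma_k>s$, then $\|z_{k+1}-x_k\|\le\omega(\rho_k)\le\varepsilon/2$ by construction. Since $\varepsilon_1\le\varepsilon/2$, again $z_{k+1}\in U$. □

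**Lemma 3.2.** *Let $\mu q\le1$ and $\nu=c(1/\mu-q)$. There is $C_1\ge1$ such that, if $k\ge1$ and steps $k,\dots,k+N-1$ are local and null, then $N\le C_1\rho_k^{-\nu}$.*

*Proof.* Put $r=\rho_k\le1$ and $R=\Lambda\kappa r^q$. The iterate stays equal to $x_k$ during these steps, and at least $N/n-1$ of them have index $s$. For $i\ge0$, let $Z_i$ consist of the trial points $z_l$ produced by the steps of index $s$ with $2^i\le\gamma_l<2^{i+1}$.

If $z_l\in Z_i$, then $\rho(z_l)>r/2$. By (4),

$$\|z_l-z_j\|>h_i:=\Big(\frac r{8M2^i}\Big)^{1/\mu}\qquad\text{for all }j<l.$$

In particular $\|z_l-x_k\|>h_i$. By (3) and (H2), we also have $|z_l-x_k|_s\le2^{-i}R$.

So $Z_i$ is empty unless $h_i\le2^{-i}R$, and Proposition 2.4 yields

$$\#Z_i\le C_n\Big(\frac{2^{-i}R}{h_i}\Big)^c=C_n\big(\Lambda\kappa(8M)^{1/\mu}\big)^c\,r^{-\nu}\,2^{-ic(1-1/\mu)}.$$

Since $\mu>1$, the sum over $i$ is at most a constant times $r^{-\nu}$. As $r^{-\nu}\ge1$, the claim follows. □

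We can now state the convergence theorem.

**Theorem 3.3.** *Assume* (H1)–(H3) *with $s\le\bar s$. There are a neighborhood $\Omega$ of $\bar x$ and constants $C>0$ and $\vartheta\in(0,1)$ with the following properties. For every $x_0\in\Omega$ the procedure is well defined, and every sequence $x_k$ it generates converges to some $x^*\in S$. Moreover:*

(i) *If $\mu q>1$, all steps are serious and, for $k\ge0$,*
$$\|x_{k+1}-x^*\|\le C\,d(x_k,S)^{\mu q}\le C\|x_k-x^*\|^{\mu q}.$$

(ii) *If $\mu q=1$, then $d(x_k,S)\le C\vartheta^k$ for $k\ge1$.*

(iii) *If $\mu q<1$, then for $k\ge1$,*
$$d(x_k,S)\le Ck^{-\beta},\qquad\beta=\frac{\mu q}{(n-s)(1-\mu q)}.$$

*If $\bar s=s$, the estimates in* (ii) *and* (iii) *also hold for $\|x_k-x^*\|$.*

*Proof.* Let $e=\|x_0-\bar x\|\le\varepsilon_1$, and assume $x_0\notin S$. Step $0$ is local and has index $0$. Whether it is serious or null, (3) and (5) give

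$$\|x_1-\bar x\|\le(1+\Lambda)e,\qquad\rho_1\le r_e:=4M(\Lambda e)^\mu.$$

Indeed, in the null case $\rho_1=\rho_0<2\rho(z_1)$. Choose $\Omega$ so small that $r_e\le\bar r$ and $(1+\Lambda)e+\hat\omega(r_e)\le\varepsilon_1$.

Suppose that steps $0,\dots,l-1$ are local. Only serious steps move the iterate, and each of them at least halves the residual. By Lemma 3.1,

$$\|x_l-x_k\|\le\hat\omega(\rho_k),\qquad1\le k\le l. \tag{8}$$

Taking $k=1$ gives $x_l\in B_{\varepsilon_1}(\bar x)$. Also $z_l\in U$ and $\rho_l\le\bar r$. By induction, every step is local until the procedure stops.

Let $\mu q>1$. Shrink $\Omega$ so that $2M(\Lambda\kappa)^\mu r_e^{\mu q-1}\le1/2$. Suppose that step $k$ were the first null step. Then $\sigma_k=0$ and $\rho_k\le r_e$; for $k=0$ this holds because $\rho_0=\rho_1$. Now (5) and (H2) give

$$\rho(z_{k+1})\le2M(\Lambda\kappa)^\mu\rho_k^{\mu q}\le\rho_k/2,$$

a contradiction. Thus all steps are serious and have index $0$.

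If $\mu q\le1$, every run of null steps is finite by Lemma 3.2. Hence $\rho_k\to0$ in all cases. By (8) the sequence is Cauchy, and its limit $x^*$ lies in $S$ because $f+G$ has closed graph.

If $\mu q>1$ or $\bar s=s$, all indices used are at most $s$. By (3) and (H2), a serious step $k$ then has length at most $\Lambda\kappa\rho_k^q$. Summing gives

$$\|x_k-x^*\|\le\frac{\Lambda\kappa}{1-2^{-q}}\,\rho_k^q,\qquad k\ge1. \tag{9}$$

Combining (9) at $k+1$ with (5) proves (i).

Now let $\mu q\le1$, and fix $k\ge1$ with $\rho_k>0$. Let $r_1>\dots>r_J=\rho_k$ be the distinct values among $\rho_1,\dots,\rho_k$. Then $r_1\le1$ and $r_{j+1}\le r_j/2$. By Lemma 3.2, the value $r_j$ occurs at most $2C_1r_j^{-\nu}$ times, so

$$k\le2C_1\sum_{j=1}^Jr_j^{-\nu}.$$

If $\mu q=1$, then $\nu=0$, and $\rho_k\le2^{1-J}\le2^{1-k/(2C_1)}$.

If $\mu q<1$, then $k\le2C_1\rho_k^{-\nu}/(1-2^{-\nu})$. Hence $\rho_k^q$ is at most a constant times $k^{-q/\nu}$, and $q/\nu=\beta$.

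Assertions (ii) and (iii) now follow from (H2), and the last assertion follows from (9). □

**Remark 3.4.** With $\bar s=0$, assertion (i) holds in arbitrary Banach spaces, without the proximinality of $S$ proposed in [6, Remark 3.4]. Its proof uses neither Proposition 2.4 nor Lemma 3.2. In place of Proposition 2.3, take any $y\in S$ with $\|y-x\|\le2d(x,S)$.

**Remark 3.5.** If $f$ and $G$ are semialgebraic, (H2) holds at every solution for some $q$ [10, Proposition 3.1]. Under (H1), the procedure therefore converges locally near every solution. Semialgebraic sets are locally path connected, so for $n\ge2$ one may take $s\ge1$ at every nonisolated solution, by Proposition 2.2(iii).

For example, let $f(x)=(x_1^2+\dots+x_n^2-1)^3$ and $G\equiv\{0\}$, with linear models. Here $\mu=2$, $q=1/3$ and $s=n-1$. Theorem 3.3 gives $d(x_k,S)=O(k^{-2})$ in every dimension, whereas the exponent for $s=0$ is $2/n$.

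## 4. Optimality of the rate and of the topological hypothesis

In this section $\mu>1$, $q\in(0,1]$ with $\mu q<1$, and $M,\kappa>0$ are arbitrary but fixed. We take $m=1$ and $G\equiv\{0\}$. The model $a(z,\cdot)$ is the Taylor polynomial of $f$ at $z$ of degree $p=\lceil\mu\rceil-1$.

A *deterministic method* is any rule which, from $z_0=x_0$ and the models at $z_0,\dots,z_k$, produces an iterate $x_k$ and a new query point $z_{k+1}$. It may know all the constants. The procedure of Section 3 is such a method once a selection rule is fixed.

Our functions depend only on the first $c$ coordinates. We identify a subset $D$ of $\mathbb R^c$ with $D\times\mathbb R^s$ when testing whether it contains a point of $\mathbb R^n$.

Consider radii $h_i>0$ and nonempty finite sets $W_i\subset\mathbb R^c$, $i\ge0$, with $W_0=\{0\}$. Call them *nested* if, for every $i\ge1$:

- the cubes $B_{h_i}(w)$, $w\in W_i$, are pairwise disjoint;
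- each of them lies in the interior of $B_{h_{i-1}/2}(w')$ for some $w'\in W_{i-1}$;
- each $B_{h_{i-1}}(w')$, $w'\in W_{i-1}$, contains at least one of them.

Put $D_i=\bigcup_{w\in W_i}B_{h_i}(w)$ and $K=\bigcap_iD_i$.

**Lemma 4.1.** *There is $b>0$, depending only on $n,\mu,M$, with the following property. For every nested family satisfying*

$$2h_{i-1}\le\kappa(bh_i^\mu)^q,\qquad i\ge1, \tag{10}$$

*there is a function $f$ with $S=K\times\mathbb R^s$ that satisfies* (H1) *on $\mathbb R^n$ and* (H2) *near every solution. Outside $D_i$, it coincides with a smooth function $f_i$ determined by the radii and by $W_0,\dots,W_{i-1}$.*

*Proof.* Fix a smooth $\varphi:\mathbb R^c\to[0,1]$ that equals $1$ on $B_{1/2}(0)$ and is supported in $B_1(0)$. Put

$$r_i=bh_i^\mu,\qquad\psi_i(u)=\sum_{w\in W_i}\varphi\Big(\frac{u-w}{h_i}\Big),\qquad f=\sum_{i\ge1}(r_i-r_{i+1})(1-\psi_i).$$

The derivatives of order $j\le p$ of the $i$th term are $O(h_i^{\mu-j})$, and $h_i<h_{i-1}/2$. So the series converges in $C^p$.

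The $p$th derivative of each individual bump $(r_i-r_{i+1})\varphi((\cdot-w)/h_i)$ is $(\mu-p)$-Hölder with constant at most $bC_\varphi$. Since $p\ge1$, nestedness makes the supports of these derivatives pairwise disjoint. At any two given points, at most two of them are nonzero. Thus $D^pf$ is $(\mu-p)$-Hölder with constant $2bC_\varphi$, and Taylor's formula gives (H1) for small $b$.

On $K$ all $\psi_i$ equal $1$, so $f=0$ there. Outside $D_i$,

$$f=f_i:=r_i+\sum_{1\le j<i}(r_j-r_{j+1})(1-\psi_j)\ge r_i.$$

Hence $S=K\times\mathbb R^s$. If $u\in D_{i-1}\setminus D_i$, then (10) gives $d(u,K)\le2h_{i-1}\le\kappa f(u)^q$. So (H2) holds on $D_0\times\mathbb R^s$, which is a neighborhood of $S$. □

**Theorem 4.2.** *Let $\beta$ be as in Theorem 3.3*(iii)*. There are $c_0>0$ and a random function $f$ with the following properties. Every realization satisfies* (H1) *and* (H2)*, and its solution set is an affine subspace of dimension $s$. For every deterministic method and every starting point, almost surely*

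$$\limsup_{k\to\infty}k^\beta d(x_k,S)\ge c_0.$$

*Proof.* Define $h_i$ by equality in (10). Then $h_i/h_{i-1}$ is a constant times $h_{i-1}^{1/(\mu q)-1}$. Choose $h_0$ so small that this ratio is always at most $1/200$. Put $n_i=\lfloor h_{i-1}/(10h_i)\rfloor\ge20$.

Let the $\xi_i$ be independent and uniform on $\{1,\dots,n_i\}^c$, and set

$$w_0=0,\qquad w_i=w_{i-1}+3h_i\xi_i,\qquad W_i=\{w_i\}.$$

This family is nested and $K$ is a single point. Let $f$ be given by Lemma 4.1.

Put $k_i=\lfloor n_i^c/5\rfloor$, so that $k_i+1\le n_i^c/4$. Condition on $\xi_1,\dots,\xi_{i-1}$ and run the method on $f_i$. This yields queries $z_0,\dots,z_{k_i}$ and an iterate $x_{k_i}$, none of which depends on $\xi_i$. Two bad events may occur:

- The cube $D_i$ contains a query. Its $n_i^c$ possible positions are disjoint, so this has probability at most $1/4$.
- The first coordinates of $w_i$ and $x_{k_i}$ differ by at most $n_ih_i/4$. This has probability at most $1/6+1/n_i\le1/4$.

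Let $E_i$ be the event that neither occurs. It depends only on $\xi_1,\dots,\xi_i$ and has conditional probability at least $1/2$. Hence, almost surely, infinitely many $E_i$ occur.

On $E_i$, the runs on $f$ and $f_i$ agree up to $x_{k_i}$, and

$$d(x_{k_i},S)\ge n_ih_i/4-h_i\ge h_{i-1}/100.$$

Finally, $k_i$ is at least a positive constant times $(h_{i-1}/h_i)^c$, which is a constant times $h_{i-1}^{-1/\beta}$. The conclusion follows. □

Consider now a randomized method whose rules are Borel in the random seed and the data. By Fubini's theorem, there is a single $f$ for which the same bound holds for almost every seed and Lebesgue-almost every starting point. The rate in Theorem 3.3(iii) is therefore optimal, even for randomized methods and even locally.

One might expect any large solution set to be easy to hit. Our last result shows that this is false for deterministic methods. Recall that a compact set $K$ is *Ahlfors $\tau$-regular* if it carries a measure for which every ball of small radius $t$ centered on $K$ has mass comparable to $t^\tau$.

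**Theorem 4.3.** *There are numbers $\tau<c$, arbitrarily close to $c$, with the following property. For every deterministic method and every countable set of starting points, there is a function $f$ satisfying* (H1) *and* (H2) *such that $S=K\times\mathbb R^s$, the set $K$ is Ahlfors $\tau$-regular, and*

$$\limsup_{k\to\infty}k^{\frac{\mu q}{\tau(1-\mu q)}}\,d(x_k,S)>0$$

*from each of these starting points.*

*Proof.* Let $N\ge4$ be even, and put

$$T=N^c/2,\qquad\theta=\frac1{5N},\qquad\tau=\frac{\ln T}{\ln(5N)}.$$

Then $\tau<c$, and $\tau\to c$ as $N\to\infty$.

The *children* of a cube $B_h(w)\subset\mathbb R^c$ are the $2T$ cubes $B_{\theta h}(w+hj/N)$ with $j\in\{0,\dots,N-1\}^c$. Their concentric doubles are pairwise disjoint and lie in the interior of $B_h(w)$. A cube of radius $\theta^l$ is said to have *level* $l$.

Start from $B_{\theta^{l_0}}(0)$. We shall retain exactly $T$ children of every retained cube. Put $h_i=2\theta^{l_i}$, where $l_i$ is the largest integer for which (10) holds. Then

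$$l_i=l_{i-1}/(\mu q)+O(1),$$

and we take $l_0$ so large that $l_i-l_{i-1}\ge2$ for all $i$. Let $W_i$ be the set of centers of the retained cubes of level $l_i$. This family is nested. Giving mass $T^{l_0-l}$ to each retained cube of level $l$ shows that $K$ is Ahlfors $\tau$-regular, whichever children are retained.

List the starting points so that each appears infinitely often. Suppose the cubes have been chosen down to level $l_{i-1}$, so that $f_i$ is determined. Run the method on $f_i$ from the $i$th starting point, up to the index

$$k_i=T^{l_i-l_{i-1}}-2.$$

Call a cube of level $l\in[l_{i-1},l_i]$ *light* if its double contains $z_j$ for fewer than $T^{l_i-l}$ indices $j\le k_i$. All cubes of level $l_{i-1}$ are light. A light cube of level $l<l_i$ has fewer than $T$ children that are not light, so it has at least $T+1$ light children. At most one of these has $x_{k_i}$ in its double. Retain $T$ of the others, and continue in this way down to level $l_i$.

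The double of a light cube of level $l_i$ contains no query. Hence the runs on $f_i$ and on the final function $f$ agree up to $x_{k_i}$. This iterate lies outside the doubles of all retained cubes of level $l_{i-1}+1$, so

$$d(x_{k_i},S)\ge\theta^{l_{i-1}+1}.$$

On the other hand, for a constant $c_1>0$,

$$k_i\ge\tfrac12\theta^{-\tau(l_i-l_{i-1})}\ge c_1\big(\theta^{l_{i-1}}\big)^{-\tau(1-\mu q)/(\mu q)}.$$

These two inequalities prove the claim. □

**Remark 4.4.** The starting points in Theorem 4.3 may be taken dense, so the obstruction is local. The solution set has Hausdorff dimension $s+\tau$, which is arbitrarily close to $n$. Yet the attainable exponent exceeds the one given by $s$-thickness only by the factor $c/\tau$, which is arbitrarily close to $1$. For $s=0$, a Cantor set of solutions of nearly full dimension can thus be almost as hard to approach deterministically as a single point. Under the same hypotheses (H1) and (H2), a $C^1$ hypersurface of solutions is approached with the exponent of a problem in one variable.
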